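# The Worst-Case Limit of Efficient Route Optimization with Convex Costs on Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coordinating the routes of many users reduces congestion, but it has been unclear how much of the available saving an efficient algorithm can guarantee. We answer this question for the interacting-polymer model of routing with convex costs. For the cost $\sum_i I_i^\gamma$, where $I_i$ is the traffic through node $i$ and $\gamma>1$, it is NP-hard to approximate the ground-state energy within any factor below the $\gamma$-th moment of a Poisson variable of mean one. The factor is 2 for the quadratic cost, and known rounding algorithms match it. The bound holds on unweighted, undirected networks of maximum degree three, even when all communications could follow node-disjoint shortest paths. For the quadratic cost we also show that, unless P = NP, no efficient algorithm can guarantee a fixed percentage gain over Dijkstra routing even when almost 50% is available, and we determine the best approximation factor for each lower bound on the traffic density. All results concern worst-case instances.

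## Introduction

Passengers in a subway and packets on the Internet compete for the same stations and routers, so the best route for one depends on the routes of all others. Yeung, Saad and Wong [1] modeled such routes as interacting polymers and derived a message-passing algorithm that optimizes them together. With a quadratic cost it improved on Dijkstra's shortest paths by 20.5% on the London Underground and by 56% on the global airport network. The method has no worst-case guarantee, which raises the question of how close to the ground state any efficient method can be certain to come.

The best known guarantees come from randomly rounding a fractional flow [2–4]. For the cost exponent $\gamma>1$, Bampis et al. [3] and Makarychev and Sviridenko [4] obtain the factor

$$A_\gamma=e^{-1}\sum_{k\ge1}\frac{k^\gamma}{k!},\qquad A_2=2,\quad A_3=5,\quad A_4=15 .$$

Exact optimization on networks is NP-hard [5]. Following Roughgarden [6], Paccagnan and Gairing [7] proved that the Poisson factor is optimal for general congestion games, in which each user chooses from an arbitrary list of resource sets. Theirs is the closest earlier result, but their reduction does not produce a network. To our knowledge no matching bound was known for paths, even in directed networks.

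The obstacle is that paths can be spliced. If two permitted routes share a node, a user may begin on one and finish on the other. Tight reductions for set systems rely on heavy overlaps, including overlaps among the options of a single user, so drawing the sets as paths creates many unintended routes.

Here we remove this obstacle and show that the Poisson factor is optimal in the model of [1] itself, with identical node costs and no weights or directions. We use Feige's partition systems [8], as do [7] and the work of Barman, Fawzi and Fermé on coverage problems [9]. We also borrow the idea of eliminating short loops so that unintended routes become long, from Andrews [10] and Andrews et al. [11]. The step that joins the two is a grand-canonical energy bound, valid for any number of users on any routes, which survives the elimination of loops with arbitrarily small loss.

## Model

Consider an undirected network of $N$ nodes and $M$ communications, each specified by a source and a destination in the same component. Pairs may repeat. A *routing* assigns a self-avoiding path to each communication. If $I_i$ paths contain node $i$, its energy is

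$$E=\sum_i\phi(I_i).$$

We write $E^*$ for the minimum. An algorithm has *factor* $\alpha$ if it always returns a routing with $E\le\alpha E^*$.

Throughout, $\phi$ is a fixed function on the nonnegative integers that is convex, not linear, of at most polynomial growth, and computable to any required precision in polynomial time. It satisfies $\phi(0)=0$ and $\phi(1)=1$, so it is increasing and $\phi(k)\ge k$. The main example is $\phi(k)=k^\gamma$ with $\gamma>1$. Let $\bar\phi$ be the piecewise-linear interpolation of $\phi$, and define

$$p(t)=\mathbb E\,\phi(\mathrm{Poi}(t)),\qquad A_\phi=\sup_{m=1,2,\dots}\frac{p(m)}{\phi(m)} .$$

Since $\mathrm{Poi}(m)/m$ is an average of $m$ copies of $\mathrm{Poi}(1)$, Jensen's inequality gives $A_\phi=p(1)=A_\gamma$ for power costs.

The *traffic density* $\rho$ is the mean node traffic $N^{-1}\sum_iI_i$ under shortest-path routing. On random regular graphs it is proportional, to leading order, to the scaling variable $M/(N/\log N)$ of [1].

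## Methods

### Theoretical Approach

We turn a Boolean formula into a network in three steps. Complete proofs are in the *SI Appendix*.

First, we build a system of players and resources in which each player owns several *routes*, each a set of resources (Sec. S2). If the formula is satisfiable, the players can cover each resource exactly once. Otherwise the resource loads $J$ satisfy

$$\big\langle\phi(J)-\lambda(J-m)\big\rangle\ \ge\ p(m)-\text{a small error},\tag{1}$$

where $m$ is the intended load, $\lambda$ is a suitable chemical potential, and the brackets denote an average over resources. This holds for every assignment of integer occupation numbers to routes, regardless of who owns them.

Second, we take many copies of the system and interconnect them so that almost every player has a tree-like neighborhood (Sec. S3). The routes meeting at a resource then behave as if they were occupied independently. This destroys the constraint that a player uses just one route, but Eq. (1) does not need that constraint.

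Third, we replace each resource by a long chain of nodes (Sec. S4). Every short source–destination path contains all chains of some route, possibly one owned by another player, so Eq. (1) applies. Long paths are too expensive to be common.

### Optimization Algorithm

The matching algorithm is known [3, 4, 7]. One minimizes $\sum_i\bar\phi(x_i)$ over fractional routings with node traffic $x_i$, which is a linear program. Each communication then independently draws a path from its flow. The expected energy satisfies

$$\mathbb E\,E\ \le\ \sum_i p(x_i)\ \le\ A_\phi\sum_i\bar\phi(x_i)\ \le\ A_\phi E^*.\tag{2}$$

Sec. S1 recalls the proof and the derandomization. When $A_\phi$ is finite, this gives a polynomial-time algorithm with factor $A_\phi+\varepsilon$ for every $\varepsilon>0$. For the quadratic cost the factor is 2.

## Results

### Microscopic Solution – The Limit on Finding Best Paths

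Our main result is that perfectly balanced traffic cannot be efficiently distinguished from traffic that must pay for Poisson fluctuations.

**Theorem 1.** *Fix $\phi$ as above, an integer $m\ge1$ and $\varepsilon>0$. Given an undirected network of maximum degree three with traffic density at least $m-\varepsilon$, it is NP-hard to distinguish the following cases.*

1. *Some routing along shortest paths has $I_i\le m$ at every node, so $E^*\le\phi(m)N$.*
2. *Every routing has $E\ge(p(m)-\varepsilon)N$.*

*Consequently, unless P = NP, no polynomial-time algorithm has a constant factor smaller than $A_\phi$.*

For $\gamma=2$ and $m=1$, the first case offers node-disjoint shortest paths with energy at most $N$. In the second, every routing has energy at least $(2-\varepsilon)N$, whatever detours it takes.

The reduction is deterministic. Unless NP = RP, the bound also applies to randomized algorithms, including message passing with random biases and polynomially many iterations.

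The same hardness factor holds when costs are incurred on edges, and on directed networks. On directed networks with edge costs and unrestricted degrees, each factor below $A_\phi$ is already hard with a bounded number of distinct source–destination pairs, the bound depending on $\phi$ and the factor (Sec. S6).

### Gain over Shortest Paths

Performance in [1] is measured against the energy $E_{\rm D}$ of Dijkstra routing. By Eq. (2), a fixed fraction of $E_{\rm D}$ can be saved whenever $E^*/E_{\rm D}$ is below $1/A_\gamma$ by a fixed margin. This condition cannot be relaxed.

**Theorem 2.** *Let $\phi(k)=k^\gamma$ with $\gamma>1$, and fix $0<\varepsilon<1$. Consider instances of maximum degree three in which*

- *every communication has a unique shortest path, and*
- *some node-disjoint routing, with each path at most one hop longer than the shortest, has energy at most $(1/A_\gamma+\varepsilon)E_{\rm D}$.*

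*Unless P = NP, no polynomial-time algorithm achieves $E\le(1-\varepsilon)E_{\rm D}$ on all these instances.*

Thus for the quadratic cost, detours of a single hop may save 49% of the energy while no efficient method can be sure of saving 1%.

### Macroscopic Behavior – Dependence on Traffic Volume

Heavy traffic makes the problem easier, since Poisson fluctuations become small relative to the mean. For the quadratic cost we obtain the dependence exactly. Let $\{t\}$ denote the fractional part of $t$.

**Theorem 3.** *Let $\phi(k)=k^2$ and fix $\rho_0>0$. On instances with traffic density at least $\rho_0$, the factor*

$$\alpha(\rho_0)=1+\frac{\rho_0}{\rho_0^2+\{\rho_0\}(1-\{\rho_0\})}$$

*is attainable in polynomial time. Every smaller constant factor is NP-hard, even for maximum degree three.*

The factor equals 2 up to density one and then decreases, taking the value $1+1/\rho_0$ at integer densities. It is a worst-case counterpart of the observation in [1] that sophisticated routing has little advantage in dense traffic.

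## Discussion

For the convex costs considered here, the best worst-case guarantee is that of independent rounding, unless P = NP. No refinement of the cavity equations that runs in polynomial time can improve on it. As in the argument of [6], the same holds for any pricing scheme whose prices and resulting routes can be computed efficiently.

Our networks are specially constructed. The theorems do not limit performance on the London Underground or on typical random graphs, and they do not address concave costs. The construction also does not preserve planarity, and we leave open whether the factor 2 can be improved on planar networks.

## SI Appendix

### S1. Randomized rounding

Send one unit of flow for each communication, and let $x_i$ be the total flow entering or originating at node $i$. Minimize $\sum_i\bar\phi(x_i)$. The minimum is at most $E^*$. Removing circulations does not increase it, so we may decompose each flow into polynomially many self-avoiding paths. After independent sampling, $I_i$ is a sum of independent Bernoulli variables with total mean $x_i$.

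Any convex $F$ on the nonnegative integers satisfies $F(k)\ge F(0)+k(F(1)-F(0))$. Hence $\mathbb EF(\mathrm{Ber}(t))\le\mathbb EF(\mathrm{Poi}(t))$. Replacing summands one at a time gives

$$\mathbb E\,\phi(X)\le p(\mathbb EX)\quad\text{for every sum $X$ of independent Bernoulli variables.}\tag{S1}$$

The function $p$ is convex, because $p''(t)$ is the Poisson average of the second difference of $\phi$. Since $p\le A_\phi\phi$ at the integers, $p\le A_\phi\bar\phi$ everywhere. This proves Eq. (2).

The distribution of each $I_i$ can be computed by dynamic programming, also after some paths have been fixed. We may therefore fix the paths one at a time without increasing the conditional expected energy. If $\phi$ is not rational-valued, finite precision causes an arbitrarily small loss.

### S2. A set system with a grand-canonical bound

Fix $\phi$, $m$ and $0<\eta<1/4$. A *constant* depends only on these, and $[q]$ denotes $\{1,\dots,q\}$. We use the following standard consequence of the PCP and parallel repetition theorems [12, 13], applied to the regular formulas of [8].

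**Label cover.** *For every $\delta>0$ there are integers $q,q',d_U$ and $d_V\ge1/\delta$, and a polynomial-time map from 3SAT formulas to the following data. There is a simple bipartite graph on $U\cup V$, with all degrees $d_U$ in $U$ and $d_V$ in $V$, and a map $\pi_{uv}:[q]\to[q']$ for each edge. Labels $a_u\in[q]$ and $b_v\in[q']$ satisfy the edge $uv$ if $\pi_{uv}(a_u)=b_v$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise every labeling satisfies at most a fraction $\delta$ of them.*

**Constants.** Put $\beta(n)=\mathbb E\,\phi(\mathrm{Bin}(n,1/h))$. By Poisson convergence and Fatou's lemma, we can fix an integer $h\ge2$ with $\beta(mh)\ge p(m)-\eta$. Write $\Delta\phi(k)=\phi(k+1)-\phi(k)$. The increments

$$\beta(n+1)-\beta(n)=h^{-1}\,\mathbb E\,\Delta\phi(\mathrm{Bin}(n,1/h))$$

are nondecreasing in $n$. With $\lambda=\mathbb E\,\Delta\phi(\mathrm{Bin}(mh,1/h))\ge1$, it follows that

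$$\beta(n)-\lambda(n/h-m)\ \ge\ \beta(mh)\ \ge\ p(m)-\eta\qquad\text{for all integers }n\ge0.\tag{S2}$$

Define the convex function

$$\psi(k)=\phi(k)-\lambda(k-m).$$

The binomial variable vanishes with positive probability and $\phi$ is not linear, so $\lambda<\sup_k\Delta\phi(k)$. Thus $\psi(k)\to\infty$. Fix an integer $K\ge1$ such that $\psi(K)\ge p(m)$ and $\psi$ is nondecreasing from $K$ onward. Finally, fix $\delta\le1/h$ with

$$h^4K^2\delta\,\big(p(m)-\min\psi\big)\le\eta .\tag{S3}$$

The last factor is nonnegative, since $\min\psi\le\phi(m)\le p(m)$.

**Construction.** Take the label cover instance for this $\delta$.

- A *player* is a vertex $u\in U$.
- A *test* is a tuple $(v,u_1,\dots,u_h)$ in which the $u_i$ are distinct neighbors of $v\in V$.
- A *resource* is a test together with a function $f:[q']\to[h]$. Let $R$ be the set of resources.
- Player $u$ owns one *route* $(u,a)$ for each label $a\in[q]$. It contains the resource $(v,u_1,\dots,u_h,f)$ if, for some $i$, we have $u=u_i$ and $f(\pi_{uv}(a))=i$.

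Given nonnegative integers $x_S$ on the routes, let $J_r=\sum_{S\ni r}x_S$. Angle brackets denote the average over resources.

**Lemma 1.**

(a) *Every route contains the same constant number $\ell_0=|R|/|U|$ of resources, and every resource lies in at most $d=hq$ routes.*

(b) *If the formula is satisfiable, one can choose one route per player so that the chosen routes partition $R$.*

(c) *If it is unsatisfiable, then $\langle\psi(J)\rangle\ge p(m)-2\eta$ for every $x$.*

(d) *If $x$ is the indicator of the routes with label 1, then $\langle\phi(J)\rangle\le p(1)$.*

*Proof.* (a) By regularity, each player occurs in a fraction $h/|U|$ of the tests. Each of its routes contains a fraction $1/h$ of the resources of such a test. The ratio $|R|/|U|$ is constant because the degrees and alphabet sizes are. A resource lies only in routes of the $h$ players in its test.

(b) Choose the routes given by a labeling that satisfies all edges. The resource $(v,u_1,\dots,u_h,f)$ lies in the chosen route of $u_i$ exactly when $i=f(b_v)$.

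(d) For a fixed test, $J=\sum_{b}\mathbf 1[\pi_{u_{f(b)}v}(1)=b]$. For uniform $f$ these indicators are independent and have total mean one. Apply Eq. (S1).

(c) Let $x_u=\sum_ax_{(u,a)}$ and $L_u=\{a:x_{(u,a)}>0\}$. For a test put $n=\sum_ix_{u_i}$, so that the mean of $J$ over $f$ is $n/h$. Say that the test has a *collision* if two of the sets $\pi_{u_iv}(L_{u_i})$ intersect. We consider three cases.

*Tests with $n>Kh$.* Jensen's inequality, applied to the linear interpolation of $\psi$, gives $\mathbb E_f\psi(J)\ge\psi(K)\ge p(m)$.

*Tests without a collision.* Here $J=\sum_bw_b\xi_b$, where the $w_b$ are positive integers summing to $n$ and the $\xi_b$ are independent $\mathrm{Ber}(1/h)$ variables. A convex function on $[0,w_b]$ lies below its chord. Replacing $w_b\xi_b$ by $\mathrm{Bin}(w_b,1/h)$ therefore cannot increase its expectation. Doing so for each $b$ gives $\mathbb E_f\phi(J)\ge\beta(n)$, and Eq. (S2) gives $\mathbb E_f\psi(J)\ge p(m)-\eta$.

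*Tests with $n\le Kh$ and a collision.* We show that these are rare. Choose $v$ uniformly, and then two distinct uniform neighbors $u,u'$. For any labeling of $U$,

$$\Pr\big[\pi_{uv}(a_u)=\pi_{u'v}(a_{u'})\big]\le\delta .$$

Indeed, given $v$, this probability is at most the fraction of its neighbors that project to the most common label. Assigning that label to each $v$ shows that these fractions average to at most $\delta$.

Now draw $a_u$ independently and uniformly from $L_u$ whenever $L_u$ is nonempty, and label the other players arbitrarily. If $x_u,x_{u'}\le Kh$ and the two projected lists intersect, the projected labels agree with probability at least $(Kh)^{-2}$. Such triples $(v,u,u')$ therefore have probability at most $(Kh)^2\delta$. A union bound over pairs of positions shows that the tests in this case form a fraction at most $h^4K^2\delta$.

On these tests we use $\psi\ge\min\psi$. Combining the three cases with Eq. (S3) proves (c). ∎

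### S3. Removing short loops

Let $B$ be the incidence graph that joins each route to its owner and to its resources. Its degrees are bounded by a constant. Greedy coloring thus gives each edge a color in $[c]$, with $c$ constant, so that edges sharing a vertex have different colors.

**Lemma 2.** *There is a constant $Q$ with the following property. For every integer $g$ and every $\eta'>0$, there are an integer $T$ and permutations $\sigma_{i,j}$ of $[T]$, indexed by $(i,j)\in[c]\times[Q]$, such that:*

(a) *For every $Z\subseteq[c]$ with $|Z|\le d$ and all functions $y_i:[T]\to\{0,\dots,K\}$,*

$$\frac1{QT}\sum_{j\in[Q]}\sum_{\omega\in[T]}\psi\Big(\sum_{i\in Z}y_i(\sigma_{i,j}\omega)\Big)\ \ge\ \mathbb E\,\psi\Big(\sum_{i\in Z}y_i(\omega_i)\Big)-\eta,$$

*where the $\omega_i$ are independent and uniform in $[T]$.*

(b) *At most $\eta'T$ points are bad. A point is called bad if it is fixed by a product of between 1 and $2g+1$ factors $\sigma_{i,j}^{\pm1}$ in which consecutive factors have different index pairs.*

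*Proof.* Choose the permutations independently and uniformly. Let $C\ge1$ bound the oscillation of $\psi$ on $\{0,\dots,dK\}$.

For fixed $Z$ and $(y_i)$, the mean of the left side of (a) is the expectation on the right. Exchanging two values of one permutation changes the double sum by at most $2C$. Expose the at most $dQT$ relevant values one at a time. Azuma's inequality bounds the failure probability by $\exp(-\eta^2QT/(8dC^2))$. There are at most $2^c(K+1)^{dT}$ choices of $Z$ and $(y_i)$. If $Q>8d^2C^2\eta^{-2}\ln(K+1)$, then (a) holds with probability tending to one as $T\to\infty$.

For (b), follow a fixed point through a given product of $k$ factors. As long as the visited points are distinct, each step exposes a new value of a permutation or its inverse, because consecutive index pairs differ. That step reaches an already visited point with probability at most $k/(T-k)$. The product therefore fixes the starting point with probability at most $k^2/(T-k)$. The number of products does not depend on $T$, so the expected fraction of bad points tends to zero. By Markov's inequality, (b) also holds with probability tending to one. ∎

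We will choose $g$ and $\eta'$ to be constants. The permutations then form a fixed finite table that does not depend on the formula, so the reduction is deterministic.

Replace each resource $r$ of $B$ by $Q$ twins $(r,j)$ with the same neighbors, obtaining a graph $B'$. If the edge $Sr$ had color $i$, give the edge from $S$ to $(r,j)$ the index $(i,j)$. Give a route–owner edge of color $i$ the index $(i,1)$. Edges sharing a vertex have different indices.

Let $\hat B$ have vertex set $V(B')\times[T]$. For each edge of index $(i,j)$ between a route $S$ and a player or resource $z$, join $(z,\omega)$ to $(S,\sigma_{i,j}\omega)$ for every $\omega$. Vertices of $\hat B$ inherit their roles and labels, and we write $\hat U$ and $\hat R$ for its players and resources. Each player owns $q$ routes. Each route has one owner and $\ell=Q\ell_0$ resources, and $|\hat R|=\ell|\hat U|$. Parts (b) and (d) of Lemma 1 carry over by choosing all copies of the chosen routes.

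Call the player $(u,\omega)$ *good* if $\omega$ is not bad. At least $(1-\eta')|\hat U|$ players are good. The ball of radius $g$ about a good player induces a tree. Otherwise a breadth-first tree and one extra edge would give a non-backtracking walk from the player to itself of length at most $2g+1$. Consecutive edges of that walk have different indices, so $\omega$ would be bad.

**Lemma 3.** *If the formula is unsatisfiable, then for all nonnegative integers $y$ on the routes of $\hat B$, the resulting resource loads satisfy $\langle\psi(J)\rangle\ge p(m)-3\eta$.*

*Proof.* Replace $y$ by $\min(y,K)$. Any load that changes decreases but remains at least $K$, so $\psi(J)$ does not increase. We may thus assume $y\le K$.

For each route $S$ of $B$, let $X_S=y(S,\omega_S)$ with independent uniform $\omega_S$. The edges at a resource $r$ of $B$ have distinct colors. By Lemma 2(a), the average of $\psi(J)$ over the $QT$ copies of $r$ is therefore at least $\mathbb E\,\psi(\sum_{S\ni r}X_S)-\eta$. Average over $r$ and apply Lemma 1(c) to each outcome of $(X_S)$. ∎

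### S4. The network

Fix $D\ge1$ with $2^D\ge d$, and an integer $\Lambda\ge2^{D+4}\phi(d)/\eta$. Every player and every resource of $\hat B$ receives a *gadget* containing two complete binary trees of depth $D$.

- In a resource gadget, the trees are called the entry and the exit. Their roots are the ends of a path of $\Lambda$ nodes, called the *chain*.
- In a player gadget, the trees are not joined. Their roots are the player's source and destination.

Each route adjacent to the gadget in $\hat B$ is given its own leaf in each of the two trees.

For a route $S$, order its resources as $r_1,\dots,r_\ell$. Using the leaves reserved for $S$, add an edge from the owner's source tree to the entry of $r_1$, from the exit of each $r_k$ to the entry of $r_{k+1}$, and from the exit of $r_\ell$ to the owner's destination tree. These edges are the *links* of $S$. They arrange $\ell+1$ gadgets in a ring, and each of these gadgets meets exactly two links of $S$, one on each tree.

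The *canonical path* of $S$ runs from the owner's source to its destination through these links and chains. All canonical paths have the same number $L$ of edges. Give each good player $m$ communications from its source to its destination.

The network has maximum degree three. At most $2^{D+3}|\hat R|\le\eta N/(2\phi(d))$ nodes lie outside chains, and $|\hat R|\le N/\Lambda\le\eta N/2$. Hence

$$(\Lambda-1)|\hat R|\ge(1-\eta)N,\qquad N\le2\Lambda\ell|\hat U| .\tag{S4}$$

The numbers $\ell$, $\Lambda$ and $L$ do not depend on $g$, $\eta'$ or $T$. We may therefore now choose

$$\eta'=\frac{\eta}{(m+1)\lambda},\qquad g\ge\max\Big\{2L,\ \frac{4p(m)\Lambda\ell}{\eta'}\Big\}.\tag{S5}$$

Call a path *short* if it has at most $g/2$ edges.

**Lemma 4.** *Every short self-avoiding path $P$ from the source to the destination of a good player contains all $\ell$ chains of some route. The shortest paths between these two nodes are exactly the player's canonical paths.*

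*Proof.* A link of $S$ between gadgets $z$ and $z'$ corresponds to the two steps $z,S,z'$ in $\hat B$. Thus $P$ traces a walk inside the radius-$g$ ball about the player, which is a tree.

A *bypass* of a gadget is a subpath of $P$ that joins its two trees and meets the gadget only at its ends. The player's own gadget has a bypass, since its trees are not joined internally. Among all bypasses of all gadgets, let $P'$ be a shortest one. Suppose it bypasses $z$ and begins with a link of the route $S$.

We claim that every link of $P'$ belongs to $S$. Otherwise, consider its first link belonging to another route $S'$. This link leaves a gadget $z'\ne z$ adjacent to $S$. In the tree, the edge $z'S'$ separates $S'$ from $z$. So $P'$ must return to $z'$, and its first return is along a link of $S'$. It cannot reuse the link by which it left, so it returns to the other tree of $z'$. This gives a shorter bypass, a contradiction.

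Thus $P'$ enters each intermediate gadget by one link of $S$ and leaves by the other. It travels around the whole ring and crosses each of the $\ell$ gadgets other than $z$ internally. A player gadget cannot be crossed internally. Therefore $z$ is the owner of $S$, and $P'$ contains all chains of $S$.

It follows that $P'$ has $L-2D$ edges. The path $P$ has at least $D$ edges before its first link and $D$ after its last, so it has at least $L$ edges. Equality forces $P'$ to contain all links of $P$, which makes $P$ a canonical path of the given player. Paths that are not short have more than $L$ edges by Eq. (S5). ∎

### S5. Proof of Theorem 1

The construction takes polynomial time. By Lemma 4, every shortest path of a communication contains $\ell\Lambda$ chain nodes. By Eq. (S4), the traffic density is therefore at least

$$m(1-\eta')|\hat U|\ell\Lambda/N\ \ge\ m(1-\eta)^2 .$$

*Satisfiable formulas.* Choose one route per player so that the routes partition $\hat R$. Their canonical paths use disjoint sets of gadgets. Send the $m$ communications of each good player along its chosen path. These are shortest paths, and $I_i\le m$ everywhere.

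*Unsatisfiable formulas.* Consider any routing. We may assume $E\le p(m)N$. Since $\phi(k)\ge k$, the paths have at most $p(m)N$ edges in total. By Eqs. (S4) and (S5), at most $2p(m)N/g\le\eta'|\hat U|$ of them are not short. The number of short paths is thus at least

$$\big(m(1-\eta')-\eta'\big)|\hat U|=(m-\eta/\lambda)|\hat U| .$$

Using Lemma 4, assign each short path to one route whose chains it contains. Let $y_S$ count the paths assigned to $S$, and let $J_r=\sum_{S\ni r}y_S$. Every node and edge of the chain of $r$ carries at least $J_r$ paths. Each route contains a fraction $1/|\hat U|$ of the resources, so $\langle J\rangle\ge m-\eta/\lambda$. Lemma 3 now gives

$$\langle\phi(J)\rangle=\langle\psi(J)\rangle+\lambda(\langle J\rangle-m)\ \ge\ p(m)-4\eta .$$

Counting only the energy on chains,

$$E\ \ge\ (\Lambda-1)|\hat R|\,(p(m)-4\eta)\ \ge\ (1-\eta)(p(m)-4\eta)N .\tag{S6}$$

Taking $\eta$ small proves the stated gap and density.

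Finally, suppose an algorithm has a factor $\alpha<A_\phi$. Choose $m$ and $\varepsilon$ with $\alpha\phi(m)<p(m)-\varepsilon$. The energy of its output then decides satisfiability. ∎

### S6. Edge costs and directed networks

For the energy $\sum_e\phi(I_e)$, the proof of Eq. (S6) is unchanged, since each chain has $\Lambda-1$ edges. In the satisfiable case the chosen disjoint paths occupy fewer than $N$ edges, so the energy is at most $\phi(m)N$.

For directed networks, orient the trees, chains and links in the direction of the canonical paths. This preserves the routing in the satisfiable case and can only remove routings in the other.

To bound the number of distinct pairs in the directed model with edge costs, divide the good players into classes so that any two within distance $g$ in $\hat B$ lie in different classes. A constant number of classes suffices, since $\hat B$ has bounded degree. For each class, add a common source with edges to its sources and a common destination with edges from its destinations. Move the communications of the class to this new pair.

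No path can pass through a new node. A short path from a player's source can reach no destination of the same class except that player's own. The proof of Eq. (S6) therefore applies to the parts of the paths inside the original network, because it uses only the total number of communications. In the satisfiable case, the new edges add at most $2\phi(m)|\hat U|\le\eta\phi(m)N$ to the energy. The gap again tends to $p(m)/\phi(m)$ as $\eta\to0$.

### S7. Proof of Theorem 2

Use the construction with $m=1$, and keep $N$ for its number of nodes. Insert one new node into the first link of every route whose label is not 1. This adds at most $q|\hat U|\le\eta N$ nodes. By Lemma 4, the canonical path with label 1 is now the unique shortest path of each communication, and its other canonical paths are one hop longer.

Under Dijkstra routing, Lemma 1(d) bounds the energy on chains by $A_\gamma N$. Every other original node carries at most $d$ paths, and the inserted nodes carry none. Hence $E_{\rm D}\le(A_\gamma+\eta)N$.

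If the formula is satisfiable, node-disjoint canonical paths have energy at most $(1+\eta)N$. If it is not, suppressing the inserted nodes and applying Eq. (S6) shows that every routing has energy at least $\theta N$, where $\theta=(1-\eta)(A_\gamma-4\eta)$. Choose $\eta$ so small that

$$\frac{1+\eta}{\theta}<\frac1{A_\gamma}+\varepsilon,\qquad(1-\varepsilon)(A_\gamma+\eta)<\theta .$$

Suppose the algorithm excluded by the theorem exists. Run it for its polynomial time bound, and also compute the Dijkstra routing. Accept if either gives a routing of energy below $\theta N$.

An unsatisfiable formula is never accepted. For a satisfiable formula, either $E_{\rm D}<\theta N$, or the first inequality places the instance in the class of the theorem. In that case the second inequality shows that the algorithm's output has energy below $\theta N$. Both inequalities have constant slack, so the test can be carried out in finite precision with a slightly lower threshold. This decides 3SAT in polynomial time. ∎

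### S8. Proof of Theorem 3

Here $p(t)=t^2+t$ and $\bar\phi(t)=t^2+\{t\}(1-\{t\})$, so $\alpha(t)=1+t/\bar\phi(t)$. This function is continuous for $t>0$. It is nonincreasing because $\bar\phi$ is convex and vanishes at zero.

*Upper bound.* Let $x$ be the fractional optimum of Sec. S1, with value $F=\sum_i\bar\phi(x_i)\le E^*$ and mean traffic $t=N^{-1}\sum_ix_i$. No path is shorter than a shortest path, so $t\ge\rho_0$. Jensen's inequality gives $F\ge N\bar\phi(t)$. Derandomized rounding therefore yields

$$E\ \le\ \sum_i(x_i^2+x_i)\ \le\ F+tN\ \le\ \alpha(t)F\ \le\ \alpha(\rho_0)E^* .$$

*Lower bound.* If $\rho_0<1$, then $\alpha(\rho_0)=2$, and Theorem 1 applies with $m=1$ and small $\varepsilon$.

If $\rho_0\ge1$, take a rational $t>\rho_0$, put $m=\lfloor t\rfloor$, and let $\varepsilon<t-\rho_0$. Apply the reductions for $m$ and $m+1$ to the same formula. Take a disjoint union of polynomially many copies of the two networks, so that they hold fractions $1-\{t\}$ and $\{t\}$ of the nodes.

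The union has density at least $t-\varepsilon>\rho_0$. Its ground-state energy per node is at most $\bar\phi(t)$ if the formula is satisfiable, and at least $\bar\phi(t)+t-\varepsilon$ otherwise. The ratio tends to $\alpha(\rho_0)$ as $t\downarrow\rho_0$. ∎
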